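# ON BEST APPROXIMATION UNDER HOLOMORPHIC CONSTRAINTS AND LINEARIZATION OF COMPLEX SYSTEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite systems of holomorphic constraints $F_j(x)\in V_j\subseteq\mathbb C^n$, with $V_j$ closed and convex, have the perturbation property of best approximation with respect to a closed convex set $C$ in a complex Hilbert space. If the feasible set meets the interior of $C$ and all of its points have the property, then the system is equivalent on $C$ to a convex constraint on a linear map with the same number of complex components. This follows from a cylinder theorem for convex unions of fibers of a holomorphic map. Under a Slater condition the constraints can be linearized one at a time, and all feasible points are regular in the sense of Li and Ng if and only if every convexification reproduces the feasible set. For scalar constraints we also obtain rigidity results that need the property, or regularity, only on part of the boundary.

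**Key words.** best approximation, perturbation property, holomorphic constraint, convexification, regular point, convex hypersurface

**AMS subject classifications.** Primary, 41A65; Secondary, 41A29, 32F17, 46G20

## 1. Introduction

Throughout, $X$ is a complex Hilbert space and $C\subseteq X$ is closed and convex. We approximate from the set $K$, assumed nonempty, of those points of $C$ which solve the complex system

$$\text{(CS)}\qquad F_j(x)\in V_j,\qquad j=1,2,\dots,m.$$

Here each $V_j\subseteq\mathbb C^n$ is closed and convex. Each $F_j$ takes values in $\mathbb C^n$ and is holomorphic, that is, Fréchet differentiable over $\mathbb C$, on an open set containing $C$. Write $P_K(x)$ for the set of best approximations to $x$ from $K$, and $N_{V_j}$ for the normal cone of $V_j$. A point $x^*\in K$ has the *perturbation property* if, for every $x\in X$,

$$(1.1)\qquad x^*\in P_K(x)\iff x^*=P_C\Big(x-\sum_{j=1}^m F_j'(x^*)^*y_j\Big)\ \text{ for some } y_j\in N_{V_j}(F_j(x^*)).$$

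For affine inequalities this property was characterized by Deutsch, Li, and Ward [3], and for convex or smooth inequalities by Li and Jin [8]. Li and Ng [9] treated composite inequalities $H_j(F_j(x))\le0$. They replaced $F_j$ by its tangent map at $x^*$ and proved that, at points which they call regular, the property is equivalent to a constraint qualification for the resulting "convexification." Their paper ends by applying this to (CS), with $n=1$ and $H_j=\operatorname{dist}(\cdot,V_j)$. For this choice their definition becomes (1.1). Later work deals with convex feasible sets described by nonconvex functions [6, 7, 10] and with affine constraints on nonconvex sets [5].

These results give criteria to be checked at a given point. It seems not to have been asked which nonlinear holomorphic systems can satisfy them. There is no comparable restriction on maps that are differentiable only over $\mathbb R$, to which [9] also applies. For instance, the single constraint $\|x\|^2\le1$ has the perturbation property everywhere, yet the unit ball cannot be described by fewer than $\dim X$ linear functionals. We show that holomorphic systems are rigid.

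Suppose that $K$ meets $\operatorname{int}C$ and that every point of $K$ has the perturbation property. Theorem 3.3 then gives

$$K=\{x\in C:\ Tx\in\Omega\}$$

for a complex *linear* map $T:X\to\mathbb C^{mn}$ and a closed convex set $\Omega$. No smoothness of the $V_j$ and no rank condition on the $F_j$ is needed. Under a Slater condition, each constraint can be replaced separately by a convex constraint on at most $n$ linear functionals. With a nondegeneracy condition added, this characterizes the systems all of whose feasible points have the property (Theorem 3.4).

For $n=1$ and sets $V_j$ with interior points, Theorem 3.6 gives an alternative on each stratum of the boundary in $\operatorname{int}C$ where the $r$ binding constraints have independent derivatives. Either these constraints depend on only $r$ linear functionals, or the points of the stratum with the perturbation property lie in a proper analytic set.

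Section 4 concerns regularity. Under the Slater condition, all feasible points are regular if and only if every convexification is exact (Theorem 4.1). If $C=X$, $m=n=1$, and $V_1$ is compact and not a singleton, then one noncritical regular point with value on the boundary of $V_1$ forces $F_1$ to be affine (Theorem 4.2).

The closest geometric result known to us is due to Nikolov and Thomas [12]. They proved that a convex Levi-flat $C^1$ hypersurface is locally, in affine coordinates, the product of a plane curve and a complex vector space. In finite dimensions this covers one scalar function near a smooth boundary point. They also exhibit a convex hypersurface in $\mathbb C^3$ foliated by pieces of nonparallel complex lines, so their theorem fails for leaves of higher codimension; see also [11]. Theorem 3.3 shows that the product structure is restored in every codimension when the leaves are fibers of a holomorphic map. The convex set may be nonsmooth, infinite-dimensional, and without interior. A related global result is Suffridge's theorem [14] that biholomorphic maps of a polydisc onto convex domains split, up to an affine map, into functions of one variable.

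## 2. Notation and preparatory results

The inner product is linear in its first argument, and linear maps on $X$ are bounded. Convexity and normal cones refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. We write int, ri, and bd for interior, relative interior, and boundary, and we put $W=\operatorname{int}C$. The *Slater condition* means that

$$(2.1)\qquad F_j(x_0)\in\operatorname{int}V_j\quad(j=1,\dots,m)\quad\text{for some }x_0\in W.$$

It implies $x_0\in\operatorname{int}K$. For $x^*\in K$ define the convex cone

$$M(x^*)=N_C(x^*)+\sum_{j=1}^m F_j'(x^*)^*N_{V_j}(F_j(x^*)).$$

The right-hand side of (1.1) says that $x-x^*\in M(x^*)$.

We use the following known facts.

**(F1)** The points having a best approximation from a given nonempty closed set are dense in $X$ [13].

**(F2)** Let $E$ be a finite-dimensional complex space, $R$ a real subspace with $R+iR=E$, and $O\subseteq E$ a connected open set. A holomorphic function on $O$ that vanishes on a nonempty relatively open subset of $R\cap O$ vanishes identically.

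**(F3)** No fiber of a holomorphic map from an open subset of $\mathbb C^{q+1}$ to $\mathbb C^q$ has an isolated point [2].

**(F4)** Let $D$ be a closed convex set with interior points in a finite-dimensional space, and let $p\in D$. If $\operatorname{Re}\langle d,\nu\rangle<0$ for all nonzero $\nu\in N_D(p)$, then every curve $p+td+o(t)$ lies in $\operatorname{int}D$ for small $t>0$.

**(F5)** A locally Lipschitz map between open subsets of Euclidean spaces is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. If the dimensions are equal and the image has positive measure, then the derivative is invertible on a set of positive measure, by the area formula [4].

**DEFINITION 2.1** (see [9]). *Let $x^*\in K$. Let $\operatorname{SFD}(x^*)$ be the set of limits of sequences $\{d_k\}$ for which $x^*+\delta_kd_k\in K$ with some positive $\delta_k\to0$. Put*

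$$K_S(x^*)=C\cap\big(x^*+\overline{\operatorname{conv}}\operatorname{SFD}(x^*)\big),$$

$$K_C(x^*)=\{x\in C:\ F_j(x^*)+F_j'(x^*)(x-x^*)\in V_j,\ j=1,\dots,m\}.$$

*The point $x^*$ is regular if $K\subseteq K_C(x^*)\subseteq K_S(x^*)$.*

All $m$ constraints enter the convexification $K_C(x^*)$, because the inequalities $\operatorname{dist}(F_j(x),V_j)\le0$ used in [9] are active at every feasible point.

**PROPOSITION 2.2.** *Suppose that $x^*\in K$ is regular or has the perturbation property. If $x^*\in P_K(x)$, then*

$$(2.2)\qquad \operatorname{Re}\langle z-x^*,x-x^*\rangle\le0\qquad\forall z\in K.$$

*If each point of $K$ is regular or has the perturbation property, then $K$ is convex.*

*Proof.* Put $\nu=x-x^*$. Under the perturbation property we have $x^*\in P_K(x^*+t\nu)$ for all $t>0$, since $M(x^*)$ is a cone. Thus $2t\operatorname{Re}\langle z-x^*,\nu\rangle\le\|z-x^*\|^2$ for $z\in K$, and we let $t\to\infty$. At a regular point, the same inequality with $t=1$ gives $\operatorname{Re}\langle d,\nu\rangle\le0$ for $d\in\operatorname{SFD}(x^*)$. Then (2.2) follows from $K\subseteq K_S(x^*)$.

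By (2.2), $x$ has the same distance from $K$ as from $\overline{\operatorname{conv}}K$. Under the last hypothesis this holds for a dense set of $x$, by (F1), and hence for all $x$. Therefore $K=\overline{\operatorname{conv}}K$. □

**DEFINITION 2.3.** *Suppose that $W\neq\emptyset$ and that $F:W\to\mathbb C^q$ is holomorphic. Let $r(F)$ be the largest rank of $F'(a)$ for $a\in W$, and let $W_F$ be the set where it is attained. Put*

$$L(F)=\operatorname{span}\bigcup_{a\in W_F}\ker F'(a),\qquad \Lambda(F)=L(F)^\perp=\bigcap_{a\in W_F}\operatorname{ran}F'(a)^*.$$

*A vertical field of $F$ is a holomorphic map $\xi$ from $W$ into a finite-dimensional subspace of $X$ such that $F'(x)\xi(x)=0$ for all $x\in W$.*

The subspace $L(F)$ contains a closed subspace of codimension $r(F)$. Hence it is closed, and $\dim\Lambda(F)\le r(F)\le q$. The *orbit* of a vertical field $\xi$ through $p$ is the holomorphic solution of $\gamma'=\xi(\gamma)$, $\gamma(0)=p$, on a small disc in $\mathbb C$. The map $F$ is constant on each orbit.

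**PROPOSITION 2.4.** *Let $F$ be as in Definition 2.3, and let $r=r(F)$.*

(i) *If $a\in W_F$ and $v\in\ker F'(a)$, then $\xi(a)=v$ for some vertical field $\xi$ of $F$.*

(ii) *If $\dim\Lambda(F)=r$, then $F=f\circ T$ on $W$, with $T:X\to\mathbb C^r$ linear and $f$ holomorphic.*

*Proof.* The case $r=0$ is trivial. Otherwise choose $e_1,\dots,e_r\in X$ and a linear map $\pi:\mathbb C^q\to\mathbb C^r$ such that the matrix $J(x)$ with columns $\pi F'(x)e_k$ is the identity at $x=a$. Define

$$c(x)=\operatorname{adj}J(x)\,\pi F'(x)v,\qquad \xi(x)=\det J(x)\,v-\sum_{k=1}^rc_k(x)e_k .$$

Then $\xi(a)=v$ and $\pi F'(x)\xi(x)=0$. Where $\det J(x)\ne0$, the map $\pi$ is injective on $\operatorname{ran}F'(x)$, so $F'(x)\xi(x)=0$. Such points are dense in $W$. This proves (i) and also shows that $W_F$ is dense.

In (ii) we have $\ker F'(a)=L(F)$ for all $a\in W_F$, so $F'$ annihilates $L(F)$ throughout $W$. Since $W$ is convex, $F$ is constant on each set $W\cap(x+L(F))$. Take $T$ with kernel $L(F)$. □

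**PROPOSITION 2.5.** *Let $R$ be a closed real subspace of $X$, and let $D\subseteq R$ be closed and convex with nonempty interior in $R$. Let $O$ be an open convex set meeting $D$, and let $z\in(O\cap R)\setminus D$. Then the boundary of $D$ in $R$ has a nonempty relatively open subset $\Sigma\subseteq O$ such that*

$$(2.3)\qquad \operatorname{Re}\langle z-p,\nu\rangle>0\qquad\forall p\in\Sigma,\quad 0\ne\nu\in N_D(p)\cap R.$$

*Proof.* The points $(1-t)z+tb$, with $0<t<1$ and $b\in O\cap\operatorname{ri}D$, form an open subset of $R$ that lies in $O$ and meets the boundary of $D$. Let $\Sigma$ be the intersection. For $p=(1-t)z+tb\in\Sigma$ we have $\operatorname{Re}\langle b-p,\nu\rangle<0$, and $z-p$ is a negative multiple of $b-p$. □

## 3. Linearization of the system

The first lemma concerns a holomorphic vector field that is tangent to a convex set. Its point is that tangency passes, almost everywhere, to the derivatives of the field.

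**LEMMA 3.1.** *Let $D$ be a nonempty closed convex subset of a finite-dimensional complex Hilbert space $E$, and put $P=P_D$. Let $O\subseteq E$ be open and connected, and let $\xi:O\to E$ be holomorphic. Let $S$ consist of all $x\in P^{-1}(O)$ at which the real derivative $P'(x)$ exists and has a range that spans $E$ over $\mathbb C$. Then, for almost every $x\in S$,*

$$\langle\xi(Px),x-Px\rangle=0\ \Longrightarrow\ \langle\xi(y),x-Px\rangle=0\quad\forall y\in O.$$

*Proof.* The function $u_\xi(x)=\langle\xi(Px),x-Px\rangle$ is locally Lipschitz on $P^{-1}(O)$. By (F5), its derivative vanishes at almost every zero $x\in S$ of $u_\xi$. Fix such a point and write

$$p=Px,\qquad \nu=x-p,\qquad e=\xi(p),\qquad A=P'(x),\qquad B=\operatorname{Id}-A.$$

The maps $P$ and $\operatorname{Id}-P$ are the gradients of the convex functions $\frac12\|\cdot\|^2-\frac12\operatorname{dist}^2(\cdot,D)$ and $\frac12\operatorname{dist}^2(\cdot,D)$. Hence $A$ and $B$ are commuting, symmetric, positive semidefinite operators for the real inner product. The vanishing of $u_\xi'(x)$ reads

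$$(3.1)\qquad \langle\xi'(p)Av,\nu\rangle+\langle e,Bv\rangle=0\qquad\forall v\in E.$$

For $v\in\ker A$ this gives $\langle e,v\rangle=0$. Thus both $e$ and $ie$ are real-orthogonal to $\ker A$, and we may write $e=Av_1$ and $ie=Av_2$. Substitute $v_1$ and $v_2$ in (3.1), and multiply the second equation by $i$. Since $\xi'(p)$ is complex linear, we obtain

$$\langle\xi'(p)e,\nu\rangle+\langle Av_1,Bv_1\rangle=0,\qquad -\langle\xi'(p)e,\nu\rangle+\langle Av_2,Bv_2\rangle=0.$$

Adding these and taking real parts yields $\sum_k\operatorname{Re}\langle BAv_k,v_k\rangle=0$. As $BA$ is symmetric and positive semidefinite, it follows that $Be=B(ie)=0$. By the symmetry of $B$, both the real and the imaginary part of $\langle e,Bv\rangle$ then vanish for every $v$.

Now (3.1) shows that $\langle\xi'(p)w,\nu\rangle=0$ for $w\in\operatorname{ran}A$. Because $x\in S$, this holds for all $w\in E$.

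We have proved that, outside a null subset of $S$, the equation $u_\xi(x)=0$ implies $u_\eta(x)=0$ for each first partial derivative $\eta$ of $\xi$. Apply this to all the partial derivatives of $\xi$, of which there are countably many. Then, for almost every zero $x\in S$ of $u_\xi$, the holomorphic function $\langle\xi(\cdot),x-Px\rangle$ has zero Taylor series at $Px$. It therefore vanishes on $O$. □

**LEMMA 3.2.** *Let $E,D,O$ be as in Lemma 3.1. Suppose that $0\in D$ and that the real span $R$ of $D$ satisfies $R+iR=E$. Let $\Sigma\subseteq O$ be a nonempty relatively open subset of the boundary of $D$ in $R$. Let $\xi_1,\dots,\xi_s:O\to R\cap iR$ be holomorphic, and suppose that for each $l$*

$$(3.2)\qquad \langle\xi_l(p),\nu\rangle=0\quad\text{whenever } p\in\Sigma\text{ and }N_D(p)\cap R=\mathbb R_+\nu.$$

*Then there exist $p\in\Sigma$ and $0\neq\nu\in N_D(p)\cap R$ such that $\langle\xi_l(y),\nu\rangle=0$ for all $y\in O$ and all $l$.*

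*Proof.* Fix $b\in\operatorname{ri}D$. On the open subset $G=\{x\in R\setminus D:Px\in\Sigma\}$ of $R$, define

$$\Psi(x)=b+(1+\|x-Px\|)(Px-b).$$

This map is locally Lipschitz. Its image is $\{b+t(p-b):p\in\Sigma,\ t>1\}$, which is nonempty and open in $R$. By (F5), there is a set $G_0\subseteq G$ of positive measure in $R$ on which $P|_R$ is differentiable and $\Psi'$ is invertible. For $x\in G_0$, the operator $\Psi'(x)$ differs from a multiple of $A=(P|_R)'(x)$ by an operator of rank at most one. Hence $\dim_{\mathbb R}\ker A\le1$.

For such $x$ put $p=Px$ and $\nu=x-p\ne0$. If $\nu'\in N_D(p)\cap R$, then $P(x+t\nu')=p$ for $t\ge0$, so $A\nu'=0$. The cone $N_D(p)\cap R$ contains no line, and $A$ is symmetric. Consequently,

$$N_D(p)\cap R=\mathbb R_+\nu,\qquad \operatorname{ran}A=H_x:=\{w\in R:\operatorname{Re}\langle w,\nu\rangle=0\}.$$

If $R\cap iR\subseteq H_x$ for some $x\in G_0$, then $\nu$ is orthogonal to the complex subspace $R\cap iR$, and we are done.

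Otherwise, for each $x\in G_0$, take $w\in(R\cap iR)\setminus H_x$. Since $iw\in R=H_x+\mathbb Rw$, we have $(i-t)w\in H_x$ for some real $t$. The complex span of $H_x$ thus contains $w$ and hence $R$, so it equals $E$.

Let $R'$ be the real orthogonal complement of $R$ in $E$. The map $P$ is invariant under translations by $R'$, and $\langle\xi_l(y),w'\rangle=0$ for $w'\in R'$. Therefore $G_0+R'$ is a subset of $S$ of positive measure on which, by (3.2), every $u_{\xi_l}$ vanishes. Lemma 3.1 gives the conclusion. □

We can now prove the cylinder theorem.

**THEOREM 3.3.** *Let $Z$ be a closed convex subset of $C$ meeting $W$, and let $F:W\to\mathbb C^q$ be holomorphic. Suppose that $Z\cap W$ is a union of fibers of $F$. Then*

$$Z=\{x\in C:\ Tx\in\Omega\}$$

*for a complex linear map $T:X\to\mathbb C^q$ and a closed convex set $\Omega\subseteq\mathbb C^q$.*

*In particular, if $K$ meets $W$ and every point of $K$ has the perturbation property, then $K$ has this form with $q=mn$.*

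*Proof.* The last assertion follows from the first and Proposition 2.2, with $F=(F_1,\dots,F_m)$.

We may assume that $0\in Z\cap W$. Let $X_0$ be the complex span of $Z$. Call a subspace $E$ *admissible* if it is the complex span of finitely many points of $Z$. Every finite subset of $X_0$ lies in an admissible subspace. For admissible $E$, the real span $R$ of $D=Z\cap E$ satisfies $R+iR=E$, and $D\cap W$ contains a nonempty open subset of $R$.

Let $r$ be the largest rank of $F'(a)|_{X_0}$ for $a\in W\cap X_0$. Applying (F2) to a nonzero minor of order $r$ on an admissible subspace, we see that this rank is attained at some $a\in Z\cap W$. Fix this $a$. Choose $e_1,\dots,e_r\in X_0$ whose images under $F'(a)$ form a basis of $F'(a)X_0=F'(a)\overline{X_0}$, and put

$$L_0=X_0\cap\ker F'(a),\qquad L=\overline{X_0}\cap\ker F'(a).$$

The continuous projection of $\overline{X_0}$ onto $L$ along $\operatorname{span}\{e_k\}$ maps $X_0$ onto $L_0$. Hence $L_0$ is dense in $L$.

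We first show that $L$ has codimension at most $q$ in $X$. If not, take a subspace $Y\subseteq L^\perp$ of dimension $q+1$. By (F3), there are points $a_k\ne a$ of $(a+Y)\cap W$ with $a_k\to a$ and $F(a_k)=F(a)$. These points belong to $Z$. A cluster point of $(a_k-a)/\|a_k-a\|$ is then a unit vector in $Y\cap L$, which is impossible.

Next we claim that

$$(3.3)\qquad W\cap(Z+L_0)\subseteq Z.$$

Let $z=k+v\in W$, with $k\in Z$ and $v\in L_0$. Take an admissible $E$ containing $a,k,v,e_1,\dots,e_r$. Define $D$ and $R$ as above, and put $O=W\cap E$. The restriction $F|_O$ has maximal rank at $a$. By Proposition 2.4(i), it has a vertical field $\xi:O\to E$ with $\xi(a)=v$.

The orbit of $\xi$ through any $p\in D\cap O$ stays in a fiber of $F$ and hence in $D$. Differentiate it in each direction $\zeta\in\mathbb C$. This gives $\zeta\xi(p)\in R$ and $\operatorname{Re}\langle\zeta\xi(p),\nu\rangle\le0$ for $\nu\in N_D(p)$. Thus

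$$\xi(p)\in R\cap iR,\qquad \langle\xi(p),\nu\rangle=0\quad\forall\nu\in N_D(p).$$

By (F2), $\xi$ maps all of $O$ into $R\cap iR$. In particular $v\in R$, so $z\in R$.

Suppose that $z\notin Z$, and let $\Sigma$ be given by Proposition 2.5. Lemma 3.2 provides $p\in\Sigma$ and $0\ne\nu\in N_D(p)\cap R$ with $\langle v,\nu\rangle=\langle\xi(a),\nu\rangle=0$. Then

$$(3.4)\qquad 0<\operatorname{Re}\langle z-p,\nu\rangle=\operatorname{Re}\langle k-p,\nu\rangle\le0.$$

This contradiction proves (3.3).

Finally, let $z\in C\cap\overline{Z+L}$ and $0<t<1$. Then $tz\in W\cap\overline{Z+L_0}$. Since $W$ is open and $Z$ is closed, (3.3) gives $tz\in Z$, and so $z\in Z$. Hence $Z=C\cap\overline{Z+L}$. Choose $T:X\to\mathbb C^q$ with kernel $L$, and put $\Omega=\overline{T(Z)}$. Since $T$ is open onto its range, $T^{-1}(\Omega)=\overline{Z+L}$. □

Under the Slater condition the linear description splits, and its parts can be read off from the individual maps $F_j$. Let $Q_j$ denote the orthogonal projection of $X$ onto $\Lambda(F_j)$. Its rank is at most $n$.

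**THEOREM 3.4.** *Suppose that (2.1) holds, and consider the following statements:*

(i) *Every point of $K$ has the perturbation property.*

(ii) *$K$ is convex.*

(iii) *There are closed convex sets $\Omega_j\subseteq\Lambda(F_j)$ such that*
$$K=\{x\in C:\ Q_jx\in\Omega_j,\ j=1,\dots,m\}.$$

*Then* (i) ⟹ (ii) ⟺ (iii). *All three are equivalent if, in addition, for each $j$,*

$$(3.5)\qquad F_j'(x^*)^*y\ne0\quad\text{whenever }x^*\in K\text{ and }0\ne y\in N_{V_j}(F_j(x^*)).$$

*Proof.* Proposition 2.2 gives (i) ⟹ (ii), and (iii) ⟹ (ii) is clear.

(ii) ⟹ (iii). We may assume that $x_0=0$, so that $0\in\operatorname{int}K$. Put $\Omega_j=\overline{Q_j(K)}$. Let $z\in C$ satisfy $Q_jz\in\Omega_j$ for all $j$, and suppose that $z\notin K$. Replacing $z$ by $tz$ with $t<1$ close to $1$, we may assume that $z\in W$ and $Q_jz\in Q_j(K)$. By Proposition 2.4(i), for each $j$ we then have a finite sum

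$$z=k_j+\sum_l\xi_{jl}(a_{jl}),$$

where $k_j\in K$, $a_{jl}\in W$, and each $\xi_{jl}$ is a vertical field of $F_j$.

Let $E$ be a finite-dimensional complex subspace containing $z$, all $k_j$ and $a_{jl}$, and the ranges of all $\xi_{jl}$. Put $D=K\cap E$, $O=W\cap E$, and $R=E$, and take $\Sigma$ from Proposition 2.5. The sets

$$O_j=\{x\in O:\ F_j(x)\notin V_j\}$$

cover $O\setminus D$, so their closures cover $\Sigma$. One of these finitely many closures contains a nonempty relatively open subset of $\Sigma$. After shrinking $\Sigma$, we may therefore fix $j$ with $\Sigma\subseteq\overline{O_j}$.

We verify (3.2) for the fields $\xi_{jl}$. Let $\gamma$ be the orbit of $\xi_{jl}$ through $p\in\Sigma$. It is a limit of orbits through points of $O_j$, and these orbits remain in $O_j$. Hence $\gamma$ avoids the interior of $D$ in $E$. If $N_D(p)\cap E=\mathbb R_+\nu$, then (F4) gives $\operatorname{Re}\langle\zeta\xi_{jl}(p),\nu\rangle\ge0$ for all $\zeta\in\mathbb C$. Thus $\langle\xi_{jl}(p),\nu\rangle=0$.

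Lemma 3.2 now yields $p\in\Sigma$ and $0\ne\nu\in N_D(p)\cap E$ with $\langle z-k_j,\nu\rangle=0$. This gives the contradiction (3.4), with $k=k_j$.

(ii) ⟹ (i) under (3.5). Here we adapt the argument of Lasserre [7]. Fix $x^*\in K$. We must show that $N_K(x^*)=M(x^*)$.

For $y\in N_{V_j}(F_j(x^*))$, the function $\operatorname{Re}\langle F_j(\cdot),y\rangle$ attains its maximum over the convex set $K$ at $x^*$. Hence $F_j'(x^*)^*y\in N_K(x^*)$, and so $M(x^*)\subseteq N_K(x^*)$.

Put $d_0=x_0-x^*$. Since $x_0\in\operatorname{int}K$, condition (3.5) gives $\operatorname{Re}\langle F_j'(x^*)d_0,y\rangle<0$ for every nonzero $y$ as above. Thus $F_j'(x^*)d_0$ is interior to the tangent cone $\mathcal T_j$ of $V_j$ at $F_j(x^*)$. Consider the convex set

$$\Delta=(C-x^*)\cap\bigcap_jF_j'(x^*)^{-1}(\mathcal T_j).$$

Let $d\in\Delta$ and $0<\varepsilon<1$. By (F4), applied to each $V_j$, the point $x^*+t((1-\varepsilon)d+\varepsilon d_0)$ lies in $K$ for small $t>0$. It follows that $N_K(x^*)\subseteq N_\Delta(0)$. The sum and chain rules of convex analysis apply because of the interior point $d_0$, and they give $N_\Delta(0)=M(x^*)$. □

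For $n=1$, Proposition 2.4(ii) shows that $\Lambda(F_j)=\{0\}$ unless $F_j$ depends on a single linear functional. This gives the following consequence.

**COROLLARY 3.5.** *Suppose that $n=1$, that (2.1) holds, and that every point of $K$ has the perturbation property. Let $J$ be the set of indices $j$ for which $F_j$ has the form $f_j(\langle\cdot,h_j\rangle)$ on $W$. Then there are closed convex sets $\Omega_j\subseteq\mathbb C$ such that*

$$K=\{x\in C:\ \langle x,h_j\rangle\in\Omega_j\ \ \forall j\in J\}.$$

*In particular, $K=C$ if $J$ is empty.*

Next we drop the assumption that the property holds everywhere. Let $n=1$, let $I\subseteq\{1,\dots,m\}$ be nonempty, and write $F_I=(F_j)_{j\in I}$. Let $\Gamma_I$ consist of all $x\in K\cap W$ such that $F_I'(x)$ is surjective and $F_j(x)\in\operatorname{bd}V_j$ exactly for $j\in I$.

**THEOREM 3.6.** *Suppose that $n=1$ and that each $V_j$ has nonempty interior. Then at least one of the following holds:*

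(i) *$F_I=f\circ T$ on $W$, with $T:X\to\mathbb C^{|I|}$ linear and $f$ holomorphic.*

(ii) *The points of $\Gamma_I$ with the perturbation property lie in the zero set of a nonzero holomorphic function on $W$, and they form a nowhere dense subset of $\Gamma_I$.*

*Proof.* We may assume that $\Gamma_I\ne\emptyset$. Let $x^*\in\Gamma_I$ have the perturbation property, and let $\xi$ be a vertical field of $F_I$. We claim that

$$(3.6)\qquad F_I''(x^*)(\xi(x^*),w)=0\qquad\forall w\in X.$$

The cone $N=\prod_{j\in I}N_{V_j}(F_j(x^*))$ is a product of nonzero pointed cones in the plane, so it is pointed and polyhedral. Fix $j\in I$, and choose a generator $y$ of an extreme ray of $N$ whose only nonzero coordinate is the $j$th. Put $\nu=F_I'(x^*)^*y\in M(x^*)$. By (1.1) and Proposition 2.2, $x^*$ maximizes $\operatorname{Re}\langle\cdot,\nu\rangle$ over $K$.

Let $\gamma$ be the orbit of $\xi$ through $x^*$. For small complex $t$ we have $\gamma(t)\in\Gamma_I$ and $F_I(\gamma(t))=F_I(x^*)$. By the maximum principle, $\langle\gamma(t),\nu\rangle$ is constant, so $\gamma(t)$ is also a maximizer. Since $F_I'(\gamma(t))$ is surjective, the Lagrange multiplier rule gives a unique $y(t)\in N$ with

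$$\nu=F_I'(\gamma(t))^*y(t).$$

Choose vectors $e_k$ whose images under $F_I'(x^*)$ form a basis. The equations $\langle e_k,\nu\rangle=\langle F_I'(\gamma(t))e_k,y(t)\rangle$ show that $y(t)$ is antiholomorphic, with $y(0)=y$.

Take a real linear functional $\ell$ that is nonnegative on $N$ and vanishes there exactly on $\mathbb R_+y$. Then $\ell(y(t))$ is a nonnegative harmonic function vanishing at $0$. Hence $y(t)\in\mathbb R_+y$ for all small $t$, and an antiholomorphic map into a real line is constant. Thus $F_j'(\gamma(t))$ is constant. Differentiating at $t=0$, for each $j\in I$, proves (3.6).

Suppose that some component of some function $x\mapsto F_I''(x)(\xi(x),w)$ is not identically zero. Then it serves as the function in (ii). To see that its zeros are nowhere dense in $\Gamma_I$, complete $F_I$ to local holomorphic coordinates. In these coordinates $\Gamma_I$ is locally the product of the sets $\operatorname{bd}V_j$, $j\in I$, with an open set. No $\operatorname{bd}V_j$ has isolated points. By the identity theorem, applied to one variable at a time, a holomorphic function vanishing on a nonempty relatively open part of $\Gamma_I$ is zero.

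Suppose instead that all these functions vanish identically. Differentiating $F_I'(x)\xi(x)=0$ then shows that $\xi'(\cdot)w$ is a vertical field whenever $\xi$ is. By induction, every Taylor coefficient of $\xi$ at $x$ takes values in $\ker F_I'(x)$. Hence $F_I'(x)\xi(a)=0$ for all $x,a\in W$. By Proposition 2.4(i), $L(F_I)\subseteq\ker F_I'(x)$ for every $x\in W$. Thus $\dim\Lambda(F_I)=|I|$, and Proposition 2.4(ii) gives (i). □

The following examples show the role of the hypotheses.

*Example 3.1.* Let $X=C=\mathbb C$ and $F_1(z)=e^z$, and let $V_1$ be the closed unit disc. Then $K$ is a half-plane, and by Theorem 3.4 all of its points have the perturbation property. Thus the functions $f_j$ in Corollary 3.5 need not be affine.

*Example 3.2.* Let $X=\mathbb C^3$ and $C=\mathbb R^3$, with the single constraint $\operatorname{Re}(z_1^2+z_2^2+z_3^2)\le1$. Then $K$ is the real unit ball, and $M(x^*)=N_K(x^*)$ for all $x^*\in K$. Every linear map $X\to\mathbb C$ annihilates a line in $\mathbb R^3$, whereas $K$ is bounded. So the assumption $K\cap W\ne\emptyset$ cannot be dropped from Theorem 3.3.

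Now take $C=X$ and add the three constraints $z_k\in\mathbb R$. The set $K$ and the cones $M(x^*)$ are unchanged, and Theorem 3.3 applies. However, no finite family of constraints $\langle x,h_j\rangle\in\Omega_j$, with $\Omega_j$ closed and convex, describes $K$. Indeed, each of them defines in $\mathbb R^3$ a cylinder with some direction $d_j\neq0$. Every real unit vector would lie on the boundary of one of these cylinders, and so would be orthogonal to the corresponding $d_j$. This is impossible. Hence the splitting in Theorem 3.4 fails without (2.1).

*Example 3.3.* Let $X=C=\mathbb C^2$, $F_1(z)=z_1e^{z_2}$, and $V_1=\{0\}$. Every point of $K=\{z_1=0\}$ has the perturbation property, but $F_1$ does not depend on a single linear functional. Thus Theorem 3.6 fails if the $V_j$ may have empty interior.

## 4. Regular points of complex systems

Regularity is the hypothesis under which [9, Theorem 3.7] characterizes the perturbation property. For holomorphic systems it is more restrictive than the property itself, and it excludes the nonlinearity seen in Example 3.1. The proofs in this section use classical arguments of the type of Hopf's lemma and the boundary Schwarz lemma (compare [1]).

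Let $Y_j$ consist of all $y\in\mathbb C^n$ for which $\langle F_j(\cdot),y\rangle$ is affine on $C$, and put

$$K_A=\Big\{x\in C:\ \operatorname{Re}\langle F_j(x),y\rangle\le\sup_{v\in V_j}\operatorname{Re}\langle v,y\rangle\ \ \forall y\in Y_j,\ j=1,\dots,m\Big\}.$$

When $n=1$, this is the feasible set left after deleting every constraint whose function is not affine on $C$.

**THEOREM 4.1.** *Suppose that (2.1) holds. Then the following statements are equivalent:*

(i) *Every point of $K$ is regular.*

(ii) *$K_C(x^*)=K$ for every $x^*\in K$.*

*If they hold, then $K=K_A$.*

*Proof.* Under (ii), $K$ is convex. Hence $K\subseteq K_S(x^*)$ for each $x^*\in K$, and (i) follows.

Assume (i). Then $K$ is convex by Proposition 2.2. Since affine functions agree with their tangent maps, we also have $K\subseteq K_C(x^*)\subseteq K_A$ for every $x^*\in K$. It remains to show that $K_A\subseteq K$.

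Suppose that $z\in K_A\setminus K$. The set $K_A$ is convex, so by moving $z$ slightly toward $x_0$ we may assume that $z\in W$. Take $\Sigma$ from Proposition 2.5, with $R=X$, $D=K$, and $O=W$. By (F1), arbitrarily close to a given point of $\Sigma$ there is a point $b\in\operatorname{int}K$ that has a best approximation $p$ from $X\setminus\operatorname{int}K$. If $b$ is close enough, then $p\in\Sigma$. The ball with center $b$ and radius $\|p-b\|$ lies in $K$, so

$$(4.1)\qquad \operatorname{Re}\langle d,b-p\rangle>0\ \Longrightarrow\ p+td\in K\ \text{ for small }t>0.$$

Since $p\in W\cap\operatorname{bd}K$, we have $F_j(p)\in\operatorname{bd}V_j$ for some $j$. Choose $0\ne y\in N_{V_j}(F_j(p))$, and put $\phi=\langle F_j(\cdot),y\rangle$. For each $x\in K$ we have $p\in K_C(x)$, and therefore

$$\operatorname{Re}\big[\phi(x)+\phi'(x)(p-x)\big]\le\operatorname{Re}\phi(p).$$

Expand $\phi(p+d)=\sum_k\phi_k(d)$ into homogeneous polynomials. For small $d$ with $p+d\in K$, the last inequality becomes

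$$(4.2)\qquad \operatorname{Re}\sum_{k\ge2}(k-1)\phi_k(d)\ge0.$$

Suppose that $\phi_k\ne0$ for some $k\ge2$, and take the least such $k$. By (4.1) and (4.2), $\operatorname{Re}\phi_k\ge0$ on the open half-space in (4.1). Choose $d$ in this half-space with $\phi_k(d)\ne0$. The vector $e^{i\theta}d$ stays in the half-space while $\theta$ runs through an open interval of length $\pi$. Since $k\ge2$, the real part of $\phi_k(e^{i\theta}d)=e^{ik\theta}\phi_k(d)$ takes negative values on that interval, a contradiction.

Hence $\phi$ is affine near $p$, and so on $C$; that is, $y\in Y_j$. The function $\operatorname{Re}\phi$ attains its maximum over $K$ at $p$, and it is nonconstant because $\operatorname{Re}\phi(x_0)<\operatorname{Re}\phi(p)$. Its gradient is thus a nonzero element of $N_K(p)$. By (2.3),

$$\operatorname{Re}\phi(z)>\operatorname{Re}\phi(p)=\sup_{v\in V_j}\operatorname{Re}\langle v,y\rangle.$$

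This contradicts $z\in K_A$. □

For a single entire function, information at one point is enough.

**THEOREM 4.2.** *Let $C=X$ and $m=n=1$. Write $F=F_1$ and $V=V_1$, and suppose that $V$ has at least two points. Let $x^*\in K$.*

(i) *Suppose that $x^*$ is regular or has the perturbation property, and that $x^*\in P_K(x)$ for some $x\ne x^*$. Then $F=f(\langle\cdot,x-x^*\rangle)$ for an entire function $f$ of one variable.*

(ii) *Suppose that $V$ is compact, $x^*$ is regular, $F(x^*)\in\operatorname{bd}V$, and $F'(x^*)\ne0$. Then $F$ is affine.*

*Proof.* Suppose first only that $K\subseteq\{z:\operatorname{Re}\langle z,h\rangle\le c\}$, where $h\ne0$. If $z$ lies outside this half-space and $\langle v,h\rangle=0$, then the entire function $t\mapsto F(z+tv)$ omits all values in $V$. By Picard's theorem it is constant. Thus $F'(z)v=0$ for an open set of $z$, and hence for all $z$. Therefore $F$ is an entire function of $\langle\cdot,h\rangle$. Together with (2.2), this proves (i).

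In (ii), put $w^*=F(x^*)$ and $\tilde F(z)=w^*+F'(x^*)(z-x^*)$. Regularity gives $K\subseteq\tilde F^{-1}(V)$, and $V$ is bounded. By the first paragraph, $F=f\circ\tilde F$ for an entire function $f$. Since $\tilde F$ is surjective,

$$f(w^*)=w^*,\qquad f'(w^*)=1,\qquad f(\mathbb C\setminus V)\subseteq\mathbb C\setminus V.$$

In particular, $f$ omits two values near infinity. By the great Picard theorem, $f$ is a polynomial, of some degree $k\ge1$.

Let $g=\log|\Phi|$, where $\Phi$ maps $\mathbb C\setminus V$ conformally onto the exterior of the closed unit disc and fixes $\infty$. Then $g$ is positive and harmonic, it tends to $0$ at $\operatorname{bd}V$, and $g(w)=\log|w|+O(1)$ at infinity. The harmonic function $g\circ f-kg$ is bounded near infinity and has nonnegative lower limits at $\operatorname{bd}V$. By the minimum principle,

$$(4.3)\qquad g(f(w))\ge kg(w)\qquad\forall w\notin V.$$

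Take a unit vector $y\in N_V(w^*)$, and put $w_t=w^*+ty$ for $t>0$. The open disc with center $w_t$ and radius $t$ misses $V$, whereas $|f(w_t)-w_t|=O(t^2)$. Harnack's inequality gives $g(f(w_t))/g(w_t)\to1$ as $t\to0$. By (4.3), $k=1$. □

In particular, no boundary point of $K$ in Example 3.1 is regular, although every point has the perturbation property. Our last two examples show that the compactness of $V$ in (ii) and the restriction to one constraint cannot be dropped.

*Example 4.1.* Let $X=C=\mathbb C$, $F(z)=1-e^{-z}$, and $V=\{w:\operatorname{Re}w\le0\}$. Then $F(0)=0$, $F'(0)=1$, and

$$K\subseteq\{z:|e^{-z}|\ge1\}=V=K_C(0).$$

Also, $\operatorname{SFD}(0)$ contains every $d$ with $\operatorname{Re}d<0$. Hence $0$ is regular, although $F$ is not affine.

*Example 4.2.* Let $X=C=\mathbb C^3$, $F_1(z)=z_1+z_2z_3$, and $F_2(z)=z_1-z_2z_3$. Let $V_1=V_2$ be the closed unit disc, and let $x^*=(1,0,0)$. Since $z_1=\frac12(F_1+F_2)$, we have

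$$K\subseteq\{z:|z_1|\le1\}=K_C(x^*).$$

Moreover, $\operatorname{SFD}(x^*)$ contains every $d$ with $\operatorname{Re}d_1<0$. It follows that $x^*$ is regular, and that $x^*\in P_K(x)$ exactly when $x-x^*\in\mathbb R_+(1,0,0)=M(x^*)$. Thus $x^*$ also has the perturbation property. Nevertheless, neither $F_1$ nor $F_2$ depends on a single linear functional.
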